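\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\numberwithin{equation}{section}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\W}{\mathcal{W}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{\bf A one-variable proof of minimaxity for shrinkage estimators in elliptical models}
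\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent {\it Abstract:} We give a short proof of the main theorem of Arashi (2012), the minimaxity of Baranchik type estimators of an elliptical mean when the scale matrix is unknown. Once the direction of the sample mean and the total size of the errors are fixed, a single real variable remains. The excess loss, weighted by the density of that variable, is at most the derivative of a function that vanishes at both ends of its range. No Stein or Stein--Haff identity, Wishart theory or mixture representation is used. The proof covers every elliptical law with finite second moments and needs no smoothness of the shrinkage function.

\vspace{9pt} \noindent {\it Key Words and Phrases:} Baranchik estimator, Elliptically contoured distribution, Minimax, Polar coordinates, Unknown scale matrix.
\end{quotation}

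\section{Introduction}

Elliptically contoured distributions keep the rotational symmetry of the normal law while allowing other tails; see Fang et al.\ (1990). Many shrinkage estimators designed for normal data remain minimax under them. For the Baranchik class, we derive this directly from the symmetry.

Consider the $p$-variate observations
\begin{equation}\label{model}
\bY_i=\bth+\be_i,\qquad 1\le i\le N,\qquad N>p,
\end{equation}
where the errors have finite second moments and joint density
\begin{equation}\label{dens}
|\bSi|^{-N/2}\,g\Big(\sum_{i=1}^N\be_i'\bSi^{-1}\be_i\Big).
\end{equation}
Both $\bth$ and the positive definite matrix $\bSi$ are unknown. (Remark 2.1 removes the need for a density.) Arashi (2012) works in the sub-class of Srivastava and Bilodeau (1989), in which
\begin{equation}\label{sub}
g(q)=\int_0^\infty\Big(\frac{t}{2\pi}\Big)^{Np/2}e^{-tq/2}\,\W(dt),
\qquad \int_0^\infty t^{-1}|\W|(dt)<\infty,
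\end{equation}
for a signed measure $\W$. There $E(\be_i'\bSi^{-1}\be_i)\le p\int t^{-1}|\W|(dt)<\infty$, so our setting contains that sub-class.

The risk $R(\bd;\bth)$ of an estimator $\bd$ is the expectation of the loss
\begin{equation}\label{loss}
L(\bd;\bth)=N(\bd-\bth)'\bSi^{-1}(\bd-\bth).
\end{equation}
Write $\bar{\bY}$ for the sample mean and $\bS=\sum_i(\bY_i-\bar{\bY})(\bY_i-\bar{\bY})'$. To reach the usual canonical form, multiply the matrix with rows $\bY_i'\bSi^{-1/2}$ on the left by an orthogonal matrix with first row $N^{-1/2}(1,\dots,1)$. Call the first row of the product $\bX'$ and the remaining $(N-1)\times p$ block $\bU$. Then $\bX=\sqrt N\,\bSi^{-1/2}\bar{\bY}$, $\bU'\bU=\bSi^{-1/2}\bS\bSi^{-1/2}$, and $(\bX,\bU)$ has density
\begin{equation}\label{canon}
g\big(\|\bx-\bmu\|^2+\|\bU\|^2\big),\qquad \bmu=\sqrt N\,\bSi^{-1/2}\bth,
\end{equation}
where $\|\cdot\|^2$ is the sum of the squared entries. The loss \eqref{loss} becomes squared error for $\bmu$.

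The benchmark is the following classical fact, which goes back to Girshick and Savage (1951). We prove it for completeness.

\begin{lem}\label{bench}
The sample mean has constant risk and is minimax.
\end{lem}
\noindent\textbf{Proof:} Its risk is $E\|\bZ\|^2$, where $\bZ=\bX-\bmu$. The law of $(\bZ,\bU)$ is free of the parameters and equals that of $(-\bZ,\bU)$. Take $\bSi=\bI_p$, so that $(\bX,\bU)$ is equivalent to the data, and let $d$ be any estimator of $\bmu$. Substituting $\bx=\bmu+\bZ$ and then averaging over the sign of $\bZ$ gives
\begin{align*}
\int_{\|\bmu\|\le T}E\|d(\bmu+\bZ,\bU)-\bmu\|^2\,d\bmu
&\ge E\int_{\|\bx\|\le T-\|\bZ\|}\|d(\bx,\bU)-\bx+\bZ\|^2\,d\bx\\
&\ge E\int_{\|\bx\|\le T-\|\bZ\|}\|\bZ\|^2\,d\bx,
\end{align*}
since $\|\ba+\bZ\|^2+\|\ba-\bZ\|^2\ge2\|\bZ\|^2$. Hence the supremum of the risk of $d$ is at least $E[\|\bZ\|^2(1-\|\bZ\|/T)_+^p]$, which increases to $E\|\bZ\|^2$ as $T\to\infty$.\hfill$\blacksquare$

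\medskip
The estimators under study are
\begin{equation}\label{est}
\bd_r=\left[1-\frac{r(\bar{\bY}'\bS^{-1}\bar{\bY})}{\bar{\bY}'\bS^{-1}\bar{\bY}}\right]\bar{\bY},
\qquad r:[0,\infty)\to[0,\infty).
\end{equation}
Our aim is to prove Theorem 3.1 of Arashi (2012), which gives conditions for $\bd_r$ to be minimax. That paper also takes $r$ to be absolutely continuous and in the Schwartz space. We need neither assumption; read literally, the second excludes every non-decreasing $r$ except zero.

Under normality the result is due to Baranchik (1970) for a scalar covariance matrix and to Lin and Tsai (1973) for a general one. Srivastava and Bilodeau (1989) treated constant $r$ under \eqref{sub}, and Arashi (2012) follows their mixture method. His argument has two gaps. The proof of his Lemma 2.1 factors expectations of dependent quantities, and the proof of his theorem infers the sign of an integral against $\W$ from the sign of the integrand.

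The established route for general elliptical densities is that of Kubokawa and Srivastava (2001) and Fourdrinier et al.\ (2003). It extends both Stein's identity and the Stein--Haff identity, and then differentiates the shrinkage term with respect to a vector and a matrix. Ch\'etelat and Wells (2012) display this calculation for Baranchik estimators in the normal model, where they also allow singular $\bS$. Even for scalar $\bSi$, the setting of Cellier et al.\ (1989) and Cellier and Fourdrinier (1995), the standard proof takes two multivariate integrations by parts against an auxiliary generator; see Brandwein and Strawderman (2012, Lemma 4.1 to Corollary 4.1).

We use none of these results, but three ideas below have earlier sources. The rotation in Lemma 2.1 is the classical one for Hotelling's $T^2$ (Wijsman, 1957), and James and Stein (1961) made the corresponding reduction for normal data. Conditioning on the radius of the errors is standard; see Cellier and Fourdrinier (1995). Working with an integral of the shrinkage function instead of its derivative is the approach of Kubokawa (2009). What we add is to fix the direction of $\bX$ as well, after which the theorem follows from the one pointwise inequality \eqref{key}.

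\section{Risk Derivations}

This section consists of changes of variables only. Let $p\ge3$ and put
\[
k=\frac{N-p+2}{2},\qquad
F=\bX'(\bU'\bU)^{-1}\bX=N\bar{\bY}'\bS^{-1}\bar{\bY},\qquad
V=\frac{\|\bX\|^2}{F}.
\]
With $\rho(F)=Nr(F/N)$, the canonical form of $\bd_r$ is $(1-\rho(F)/F)\bX$.

\begin{lem}\label{law}
The pair $(\bX,V)$ has a density on $\mathbb{R}^p\times(0,\infty)$ of the form $v^{k-2}\,h(\|\bx-\bmu\|^2+v)$, with $h\ge0$.
\end{lem}
\noindent\textbf{Proof:} Fix $\bx\neq\boldsymbol{0}$ in \eqref{canon} and put $\bA=\bU\bQ$, where $\bQ$ is orthogonal with first column $\bx/\|\bx\|$. Then $1/V$ is the $(1,1)$ entry of $(\bA'\bA)^{-1}$. So $V$ is the squared distance from the first column of $\bA$ to the span of the other $p-1$ columns.

Fix those columns, which are linearly independent almost everywhere, and express the first in an orthonormal basis of $\mathbb{R}^{N-1}$ adapted to their span. Then $V=\|\bw\|^2$, where $\bw\in\mathbb{R}^{N-p}$ lists the coordinates orthogonal to the span. Both changes of variables preserve Lebesgue measure, and $\|\bU\|^2=\|\bw\|^2+\|\bz\|^2$, where $\bz$ lists all the other coordinates of $\bA$. Integrating out $\bz$ leaves a non-negative function of $\|\bx-\bmu\|^2+\|\bw\|^2$. Passing from $\bw$ to $v=\|\bw\|^2$ contributes a constant multiple of $v^{(N-p)/2-1}=v^{k-2}$.\hfill$\blacksquare$

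\begin{lem}\label{risk}
For a unit vector $\bu\in\mathbb{R}^p$ and $q>0$, let $v=v(s)=q-\|s\bu-\bmu\|^2$, and let $I$ be the bounded, possibly empty, interval $\{s>0:v(s)>0\}$. For every measurable $r$,
\[
R(\bd_r;\bth)-R(\bar{\bY};\bth)=\int_0^\infty\!\!\int_{\|\bu\|=1}\Big(\int_I J(s)\,ds\Big)\,d\bu\;h(q)\,dq,
\]
where, with $\rho=\rho(s^2/v)$ and a dot denoting $d/ds$,
\begin{equation}\label{J}
J(s)=\rho^2s^{p-3}v^k+\rho\,s^{p-2}v^{k-1}\dot v .
\end{equation}
\end{lem}
\noindent\textbf{Proof:} In Lemma \ref{law}, write $\bx=s\bu$ in polar coordinates and translate $v$ to $q=v+\|\bx-\bmu\|^2$. The law becomes $s^{p-1}v^{k-2}h(q)\,ds\,d\bu\,dq$ on $\{s\in I\}$. Since $F=s^2/v$ and $\dot v=-2\bu'(\bx-\bmu)$, the excess loss is
\[
\Big\|\bx-\bmu-\frac{\rho v}{s}\,\bu\Big\|^2-\|\bx-\bmu\|^2=\frac{\rho^2v^2}{s^2}+\frac{\rho v\dot v}{s}.
\]
Multiplying by $s^{p-1}v^{k-2}$ gives $J$. The Fubini--Tonelli theorem applies because the excess loss has the integrable lower bound $-\|\bx-\bmu\|^2$.\hfill$\blacksquare$

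\begin{rem}
Lemma \ref{law} is the only step that uses a density. It remains true whenever $(\bX-\bmu,\bU)$ is spherically symmetric with no atom at the origin. Given some coordinates of such a vector, the others are again spherically symmetric. So the same two rotations, made conditionally, show that $(\bX,V)$ is distributed as $(\bX,\|\bw\|^2)$, where $\bw$ consists of $N-p$ fixed entries of $\bU$. A proper subvector of a spherical vector with no atom at the origin has a density depending only on its norm (Fang et al., 1990, Chapter 2). This applies to $(\bX-\bmu,\bw)$, and the proof ends as before.
\end{rem}

\section{Main Results}

\begin{thm}\label{main}
In the model \eqref{model}--\eqref{dens}, and in particular in the sub-class \eqref{sub}, suppose that
\begin{enumerate}
\item[\textbf{(i)}] $r$ is non-decreasing,
\item[\textbf{(ii)}] $0\le r\le\dfrac{2(p-2)}{N(N-p+2)}$.
\end{enumerate}
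Then $R(\bd_r;\bth)\le R(\bar{\bY};\bth)$ for all $\bth$ and $\bSi$, and $\bd_r$ is minimax under the loss \eqref{loss}.
\end{thm}
\noindent\textbf{Proof:} We may take $p\ge3$, since otherwise (ii) allows at most $r=0$. By Lemmas \ref{bench} and \ref{risk}, it is enough to show that $\int_IJ\,ds\le0$. On $I$ put
\[
y=F^{-k}=\frac{v^k}{s^{2k}},\qquad \Psi(y)=\int_0^y\rho(t^{-1/k})\,dt .
\]
By (i) the integrand is non-increasing, so $y\rho\le\Psi(y)$. Since $N=2k+p-2$, the upper bound in (ii) says that $k(\rho+2)\le N$. Now substitute $s^{p-2}v^k=s^Ny$ and $k\dot v/v=\dot y/y+2k/s$ in \eqref{J}, and apply these two inequalities:
\begin{equation}\label{key}
\begin{split}
kJ&=k(\rho+2)\,s^{N-1}\,y\rho+s^N\rho\,\dot y\\
&\le N s^{N-1}\,\Psi(y)+s^N\rho\,\dot y\;=\;\frac{d}{ds}\big[s^N\Psi(y)\big].
\end{split}
\end{equation}
At each end of $I$ either $s=0$ or $v=0$, so there
\[
0\le s^N\Psi(y)\le(\sup\rho)\,s^{p-2}v^k\longrightarrow0 .
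\]
As $J$ is bounded on $I$, integrating \eqref{key} gives $\int_IJ\,ds\le0$.

If $r$ has jumps, the integration is still valid. Indeed, $s^N\Psi(y)$ is locally Lipschitz on $I$, and the last equality in \eqref{key} holds outside a countable set, because $s^2/v(s)$ takes each value at most twice.\hfill$\blacksquare$

\medskip
For example, let $a\ge0$ be at most the bound in (ii), and let $c>0$. The theorem covers $r(x)=ax/(x+c)$, which includes the example in Arashi (2012). It equally covers the positive-part rule $r(x)=\min(x,a)$ and the discontinuous rule $r(x)=a\,\mathbf{1}\{x>c\}$.

\begin{rem}
Under the hypotheses of the theorem, keeping the difference between the two sides of \eqref{key} gives
\[
R(\bd_r;\bth)-R(\bar{\bY};\bth)
=E\left[\frac{V}{F}\Big\{\rho(F)^2+2\rho(F)-N\int_0^1z^{k-1}\rho(F/z)\,dz\Big\}\right].
\]
Derivative-free risk expressions of this kind are due to Kubokawa (2009) in the normal problem, and we do not claim the form as new.
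\end{rem}

\begin{rem}
For $p\ge3$ the constant in (ii) cannot be increased, whatever $g$ is. If $\rho$ is constant, then \eqref{J} reads
\[
J=\rho\Big(\rho-\frac{p-2}{k}\Big)s^{p-3}v^k+\frac{\rho}{k}\,\frac{d}{ds}\big[s^{p-2}v^k\big].
\]
The last term integrates to zero. Thus a constant $r$ above the bound has strictly larger risk than $\bar{\bY}$ at every parameter value.

This bears on the separate Theorem 3.2 of Arashi (2012), which lists necessary conditions for dominating the estimator with $r\equiv p-2$. That constant exceeds the bound, so $r\equiv0$ dominates it, although part (iii) of that theorem would force $r$ to have the limit $(p-2)/\{N(N-p+2)\}$. That statement therefore fails as printed, and we do not pursue it.
\end{rem}

\section{Conclusions}

After changes of variables, the comparison of $\bd_r$ with the sample mean is one application of the fundamental theorem of calculus. Monotonicity of $r$ and the bound on $r$ each control one factor in \eqref{key}. Finiteness of the risk comes out of the proof, so no inverse moments have to be checked. The error law enters only through the weight $h(q)\ge0$, which is constant on each interval of integration. This explains why the conditions are those of normal theory, and why the sign of a mixing measure plays no part.

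\section*{References}

\newcommand{\entry}{\par\smallskip\noindent\hangindent 25pt }

\entry Arashi, M. (2012). Estimation of mean vector in elliptical models, arXiv:1203.1125.

\entry Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution, {\em Ann. Math. Statist.}, {\bf41}, 642--645.

\entry Brandwein, A. C. and Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments, {\em Statist. Sci.}, {\bf27}, 11--23.

\entry Cellier, D. and Fourdrinier, D. (1995). Shrinkage estimators under spherical symmetry for the general linear model, {\em J. Mult. Anal.}, {\bf52}, 338--351.

\entry Cellier, D., Fourdrinier, D. and Robert, C. (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions, {\em J. Mult. Anal.}, {\bf29}, 39--52.

\entry Ch\'etelat, D. and Wells, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$, {\em Ann. Statist.}, {\bf40}, 3137--3160.

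\entry Fang, K. T., Kotz, S. and Ng, K. W. (1990). {\em Symmetric Multivariate and Related Distributions}, Chapman and Hall, London.

\entry Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (2003). Robust shrinkage estimation for elliptically symmetric distributions with unknown covariance matrix, {\em J. Mult. Anal.}, {\bf85}, 24--39.

\entry Girshick, M. A. and Savage, L. J. (1951). Bayes and minimax estimates for quadratic loss functions, {\em Proc. Second Berkeley Symp. Math. Statist. Prob.}, 53--73.

\entry James, W. and Stein, C. (1961). Estimation with quadratic loss, {\em Proc. Fourth Berkeley Symp. Math. Statist. Prob.}, {\bf1}, 361--379.

\entry Kubokawa, T. (2009). Integral inequality for minimaxity in the Stein problem, {\em J. Japan Statist. Soc.}, {\bf39}, 155--175.

\entry Kubokawa, T. and Srivastava, M. S. (2001). Robust improvement in estimation of a mean matrix in an elliptically contoured distribution, {\em J. Mult. Anal.}, {\bf76}, 138--152.

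\entry Lin, P. E. and Tsai, H. L. (1973). Generalized Bayes minimax estimators of the multivariate normal mean with unknown covariance matrix, {\em Ann. Statist.}, {\bf1}, 142--145.

\entry Srivastava, M. S. and Bilodeau, M. (1989). Stein estimation under elliptical distributions, {\em J. Mult. Anal.}, {\bf28}, 247--259.

\entry Wijsman, R. A. (1957). Random orthogonal transformations and their use in some classical distribution problems in multivariate analysis, {\em Ann. Math. Statist.}, {\bf28}, 415--423.

\end{document}
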